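# A Short Proof of Optimal Regret for Non-concave Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) obtained regret with optimal dependence on the dimension for four families of bandits: quadratic rewards, low-rank linear rewards, and symmetric and asymmetric orthogonal tensors. We derive all of these upper bounds from one second-moment calculation, which shows that the leading coordinate of an unnormalized noisy power iterate is a martingale with small variance. The low-rank case then follows from Pythagoras' theorem, and the tensor cases reduce to the matrix case. The proof needs no subspace iteration, matrix Bernstein inequality or tensor power iteration. It also sharpens the quadratic bounds. In particular, rank-$k$ linear bandits on the Frobenius ball have regret $\tilde O(dk\sqrt T)$ with no dependence on the spectrum.

## 1 Introduction

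In a stochastic bandit problem, a learner maximizes an unknown function while seeing one noisy value per round. For a reward given by a low-rank $d\times d$ matrix, regret of order $\sqrt{d^3T}$ was conjectured to be optimal [JWWN19, LMT21]. Huang, Huang, Kakade, Lee, Lei, Wang and Yang [H+21] showed that adaptive exploration on the unit ball achieves $\sqrt{d^2T}$, and $\sqrt{d^pT}$ for orthogonal tensors of order $p$. Their main result is this family of upper bounds, collected in their Table 1.

Their analysis has several layers. The matrix bounds invoke the convergence theorems for noisy subspace iteration of [HP14, BDWY16], whose hypotheses are checked with vector and matrix Bernstein inequalities. The symmetric tensor bound expands a biased gradient estimator in Gaussian moments and follows a nonlinear iteration from an initialization supplied by [WA16]. This suggests a question:

> *Can one elementary fact about a single power iterate account for all of these bounds?*

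**Contributions.** We show that it can.

1. We analyze the noisy power method using only second moments and Markov's inequality (Lemma 3.1). This proves the eigenvector theorem of [H+21] and saves a factor of the condition number in its sample complexity.
2. For low-rank rewards, we run the same iteration on the part of the matrix not yet found. Each successful run removes an $\Omega(1/k)$ fraction of its squared Frobenius norm. The gap-dependent and gap-free bounds both follow. So does gap-free $\sqrt T$ regret, which [H+21] left open.
3. For tensor rewards, we fix a random point and apply the matrix result to the Hessian at that point. The Hessian has an exactly unbiased estimator, so there is no bias and no nonlinear dynamics to control.

For the eigenvector problem, our iteration is essentially that of [H+21]. In the other settings, different polynomial-time algorithms attain the same or better guarantees. We do not revisit their lower bounds, reinforcement learning application or noiseless model.

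### 1.1 Related Work

**Non-concave Bandits.** Lattimore and Hao [LH21] proved the rank-one quadratic bound concurrently with [H+21], using an adaptive warm start followed by least squares. Single-index rewards are treated in [RHJR23] and, by stochastic gradient descent, in [RH26]. These arguments concern one hidden direction. Low-rank bandits on general action sets are studied in [JWWN19, LMT21, JZJ24]. Adversarial bandit PCA, in which feedback has no additive noise, was recently settled in [BOS26]. We know of no shorter proof of the general-rank bounds of [H+21].

**Noisy Power Method.** The analyses in [HP14, BDWY16] allow adversarial errors and control an angle at every step. Taking moments of an unnormalized iterate is an idea from work on Oja's algorithm [JJKNS16, Sha16]. There, [JJKNS16] also saves a condition number over [HP14]. The closest statement to Lemma 3.1(i) is due to Ene and Nguyen [EN26]. Under the same noise scaling, they treat positive semidefinite matrices with Gaussian errors, using a logarithmic potential and a stopping time. Our martingale is linear and needs no stopping.

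**Matrix and Tensor Decomposition.** Our greedy step is an energy-decrement argument in the style of Frieze and Kannan [FK99], and it resembles adaptive range finding [HMT11]. Contracting a tensor to a matrix goes back to Jennrich's algorithm (see [LRA93]). Repeating random contractions until one component dominates appears in [HSSS16]. Our estimators are versions of the one-point estimator [FKM05] and of kernel-weighted derivative estimates [PT90]. The conversion from accuracy to regret follows [H+21].

## 2 Preliminaries

### 2.1 Setup: Structured Polynomial Bandit

In round $t$ the learner plays $a_t$ and observes $r_t=f(a_t)+\eta_t$. Given the past and the learner's choices, $\eta_t$ is centered and 1-sub-Gaussian. We assume $d\ge2$ and $r^*:=\max f\in(0,1]$. The regret is $\mathfrak R(T)=\sum_{t\le T}(r^*-f(a_t))$. The four reward classes are as follows.

**Eigenvector case, $\mathcal F_{\rm EV}$.** Actions lie in the unit ball of $\mathbb R^d$, and $f(a)=a^\top Ma$ with $M=\sum_{j\le k}\lambda_jv_jv_j^\top$.

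**Low-rank linear case, $\mathcal F_{\rm LR}$.** Actions are $d\times d$ matrices with $\|A\|_F\le1$, and $f(A)=\langle M,A\rangle$ with $M$ of rank $k$. We do not need $M$ to be symmetric, and we write $|\lambda_k|$ for its $k$-th singular value. Here $r^*=\|M\|_F$, attained at $A^*=M/r^*$.

**Symmetric polynomial case, $\mathcal F_{\rm SYM}$.** Actions lie in the unit ball, and $f(a)=\sum_{j\le k}\lambda_j\langle v_j,a\rangle^p$ with $p\ge3$.

**Asymmetric polynomial case, $\mathcal F_{\rm ASYM}$.** An action consists of $p\ge3$ factors $a(1),\dots,a(p)$ in the unit ball, and $f(a)=\sum_{j\le k}\lambda_j\prod_q\langle v_j(q),a(q)\rangle$.

The families $(v_j)_j$ and $(v_j(q))_j$ are orthonormal, and $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_k|$. In $\mathcal F_{\rm ASYM}$, positivity of $\lambda_1$ is arranged by flipping $v_1(1)$. Except in $\mathcal F_{\rm LR}$, we have $r^*=\lambda_1$. In every class, Cauchy–Schwarz gives $|f|\le r^*$, so each reward has conditional second moment at most 2.

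As in [H+21], algorithms may be tuned using $T$, $k$, $r^*$ and any spectral parameter in their guarantee. We write $\|\cdot\|$ for Euclidean and operator norms, and $\theta(x,v)$ for the angle between the lines through $x$ and $v$. Throughout, $\varepsilon,\tau\in(0,1]$, and $c,C$ are positive universal constants. The notation $\tilde O$ hides polynomial factors in $p$ and polylogarithmic factors in $d,T,1/\varepsilon,1/\tau,1/\delta$.

### 2.2 Warm-up: Probes and Explore-then-Commit

**Definition 2.1 (Probe).** A *$\nu$-probe* for $B\in\mathbb R^{d\times d}$ takes $z,x$ in the unit ball and spends one round. It returns a number $\rho$ such that, conditionally on everything before the call,
$$\mathbb E\rho=z^\top Bx,\qquad \mathbb E\rho^2\le\nu .$$

In $\mathcal F_{\rm LR}$, the reward of $zx^\top$ is a 2-probe for $M$. In $\mathcal F_{\rm EV}$, draw a uniform sign $s$, play $(x+sz)/2$, and multiply the reward by $2s$. This is an 8-probe, because $f(\frac{x+z}2)-f(\frac{x-z}2)=z^\top Mx$.

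A probe for $B$ gives one for $B^\top$ by swapping its arguments. For a known orthogonal projector $P$, it gives one for $B(I-P)$ by replacing $x$ with $(I-P)x$.

Call an action *$\varepsilon$-good* if $f(a)\ge(1-\varepsilon^2)r^*$. The following two routine facts are proved in Appendix A.

**Claim 2.2 (Angle to reward).** In $\mathcal F_{\rm ASYM}$, suppose each $a(q)$ is a unit vector with $\langle a(q),v_1(q)\rangle>0$ and $\tan\theta(a(q),v_1(q))\le\varepsilon/\sqrt p$. Then $a$ is $\varepsilon$-good. The same holds in $\mathcal F_{\rm SYM}$ and in $\mathcal F_{\rm EV}$ (with $p=2$), taking all factors equal.

**Claim 2.3 (Accuracy to regret).** Suppose that, for every $\varepsilon$, a procedure uses $\tilde O(D/\varepsilon^2)$ rounds and lists at most $K$ actions. Suppose the list contains an $\varepsilon$-good action with probability $1-\delta$. Then regret $\tilde O(r^*\sqrt{DT}+\sqrt{KT})$ is achievable with probability $1-2\delta$. If $K=1$, regret $\tilde O(r^*\sqrt{DT})$ is achievable with probability $1-\delta$.

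## 3 Main Results

| Regret | $\mathcal F_{\rm SYM}$ | $\mathcal F_{\rm ASYM}$ | $\mathcal F_{\rm EV}$ | $\mathcal F_{\rm LR}$ |
|---|---|---|---|---|
| [H+21], with gap | – | – | $\sqrt{\kappa^3d^2T}$ | $\sqrt{d^2k\lambda_k^{-2}T}$ |
| [H+21], gap-free | $\sqrt{kd^pT}$ | $\sqrt{k^pd^pT}$ | $k^{4/3}(dT)^{2/3}$ | $(dkT)^{2/3}$ |
| Here, with gap | – | – | $\kappa d\sqrt T$ | $dk\sqrt T$ |
| Here, gap-free | $\sqrt{kd^pT}$ | $\sqrt{k^pd^pT}$ | $k^{1/3}(dT)^{2/3}$ | $dk\sqrt T$ |

*Table 1. Here $\Delta=\lambda_1-|\lambda_2|$ and $\kappa=\lambda_1/\Delta$. The table omits logarithms and treats $p$ and $r^*$ as constants. The statements below do not fix these parameters.*

All four settings use the following routine.

> **Algorithm 1: Noisy power method.**
>
> **Input:** a $\nu$-probe for $B$, and integers $L,n$.
>
> 1. Draw $w_0\sim\mathcal N(0,I_d)$ and set $x_0=w_0/\|w_0\|$. Write $B_l=B$ for even $l$ and $B_l=B^\top$ for odd $l$.
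> 2. For $l=0,\dots,L-1$:
>    - For $i=1,\dots,n$, draw $z_i$ uniformly from the unit sphere and probe $z_i^\top B_lx_l$, obtaining $\rho_i$.
>    - Set $y_l=\frac dn\sum_i\rho_iz_i$ and $x_{l+1}=y_l/\|y_l\|$, taking any unit vector if $y_l=0$.
>
> **Output:** $x_0,\dots,x_L$.

**Lemma 3.1 (Key lemma).** Let $B\ne0$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and top right singular vector $v$. Suppose $n\ge10^6\nu d^2L/(\sigma_1\varepsilon)^2$.

1. *Without a gap.* If $2^L\ge250\sqrt d$, then with probability at least $0.9$, some $l<L$ satisfies $x_{l+1}^\top B_lx_l\ge\sigma_1/4$.
2. *With a gap.* Suppose $\sigma_2\le(1-1/\kappa)\sigma_1$ for some $\kappa\ge1$. If $L$ is even and $L\ge2\kappa\log(10^6d/\varepsilon^2)$, then $\tan\theta(x_L,v)\le\varepsilon$ with probability at least $0.9$.

We refer to these parts as (i) and (ii). The proof is in Appendix B.1. It rests on a balance of two factors. The initial vector has only a $1/d$ share of its squared length in direction $v$, but that direction also receives only a $1/d$ share of the noise budget.

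### 3.1 Stochastic Eigenvalue Reward ($\mathcal F_{\rm EV}$)

**Theorem 3.2 (Eigenvector reward).** Suppose $\Delta>0$. Using $O\big(d^2\log^2(d/\varepsilon)/(\Delta\varepsilon)^2\big)$ rounds, Algorithm 1 returns, with probability $0.9$, an $\varepsilon$-good action $x_L$ with $\tan\theta(x_L,v_1)\le\varepsilon$. With the same probability, explore-then-commit has regret $\tilde O(\kappa d\sqrt T)$.

*Proof.* Apply Lemma 3.1(ii) to $B=M$ with accuracy $\varepsilon/2$ and the smallest admissible $L,n$. Since $\kappa/\lambda_1=1/\Delta$, the cost $nL$ is as stated. Claim 2.2 applies to one of $\pm x_L$, and $f$ is even. Finally, use Claim 2.3 with $D=d^2/\Delta^2$. ∎

This implies [H+21, Theorem 3.3], which has an extra factor $\kappa$ in the number of rounds and $\sqrt\kappa$ in the regret.

### 3.2 Stochastic Low-rank Linear Bandits ($\mathcal F_{\rm LR}$)

We grow a subspace on whose orthogonal complement $M$ is small. Adding a useless vector can never increase the residual, so we keep every iterate.

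> **Algorithm 2: Greedy recovery.**
>
> **Input:** $k,\tau,\delta$.
>
> **Initialization:** $S_0=\{0\}$, $L=\lceil\log_2(250\sqrt d)\rceil$, $n=\lceil8\cdot10^6d^2L/\tau^2\rceil$, $J=\lceil20k\log\frac{2k}{\tau^2\delta}\rceil$, and $N=\lceil64(5d+\log\frac2\delta)/\tau^2\rceil$.
>
> 1. For $j=0,\dots,J-1$, let $P_j$ project onto $S_j$. Run Algorithm 1 on $M(I-P_j)$, and set $S_{j+1}=S_j+\operatorname{span}(x_0,\dots,x_L)$.
> 2. Let the columns of $Q$ be an orthonormal basis of $S_J$. Estimate each entry of $MQ$ by averaging $N$ probes, and call the result $Y$.
>
> **Output:** the rank-$k$ truncated SVD $\hat M$ of $YQ^\top$.

**Theorem 3.3 (Matrix recovery).** In $\mathcal F_{\rm LR}$ or $\mathcal F_{\rm EV}$, Algorithm 2 uses $\tilde O(kd^2/\tau^2)$ rounds. With probability $1-\delta$, it achieves $\|\hat M-M\|\le4\tau$.

The proof is in Appendix B.2. Let $\hat A=\hat M/\|\hat M\|_F$, taking any matrix of unit Frobenius norm if $\hat M=0$. Let $\hat P$ project onto the column space of $\hat M$, and let $V$ be an orthonormal basis of the column space of $M$.

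**Corollary 3.4 (Low-rank linear reward).** In $\mathcal F_{\rm LR}$, each of the following holds with probability $1-\delta$.

(a) After $\tilde O(d^2k\lambda_k^{-2}\varepsilon^{-2})$ rounds,
$$\|(I-\hat P)V\|\le\varepsilon/4,\qquad \|\hat M-M\|_F\le\varepsilon\|M\|_F/2,\qquad \|\hat A-A^*\|_F\le\varepsilon .$$

(b) Explore-then-commit has regret $\tilde O(dk\sqrt T)$.

*Proof.* Suppose $\tau\le\varepsilon r^*/(16\sqrt k)$. Since $\hat M-M$ has rank at most $2k$,
$$\|\hat M-M\|_F\le4\sqrt{2k}\,\tau\le\varepsilon r^*/2,\qquad \|\hat A-A^*\|_F\le2\|\hat M-M\|_F/r^*\le\varepsilon .$$
The identity $r^*-f(\hat A)=\frac{r^*}2\|\hat A-A^*\|_F^2$ then shows that $\hat A$ is $\varepsilon$-good.

For (a), take $\tau=\varepsilon|\lambda_k|/16$, which is admissible because $r^*\ge\sqrt k|\lambda_k|$. The remaining inequality follows from
$$|\lambda_k|\,\|(I-\hat P)V\|\le\|(I-\hat P)M\|=\|(I-\hat P)(M-\hat M)\|\le4\tau.$$

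For (b), take $\tau=\varepsilon r^*/(16\sqrt k)$ and apply Claim 2.3 with $D=(dk/r^*)^2$. When $T>D$, the choice $\varepsilon^4=D/T$ made there gives $\log(1/\tau)=O(\log T)$. ∎

Part (a) is the guarantee of [H+21, Theorem 3.8]. Their statement attaches the factor $\|M\|_F$ to the normalized error, but their proof establishes the two error bounds in the form above. Part (b) implies their Corollary 3.9 and Theorem 3.10, since regret never exceeds $2r^*T$ and
$$dk\sqrt T\le\sqrt{d^2k(r^*)^2\lambda_k^{-2}T},\qquad \min\{dk\sqrt T,\ r^*T\}\le(dkT)^{2/3}(r^*)^{1/3}.$$
Up to logarithms, it matches the $\Omega(dk\sqrt T)$ lower bound of [LMT21] for $T\ge d^2k^2$.

**Corollary 3.5 (Gap-free eigenvector reward).** In $\mathcal F_{\rm EV}$, regret $\tilde O((\lambda_1k)^{1/3}(dT)^{2/3})$ is achievable with probability $1-\delta$.

*Proof.* Take $\tau^3=\lambda_1kd^2/T$, so the target is $\tilde O(\tau T)$. This is trivial if $\tau>\lambda_1$. Otherwise, run Algorithm 2 and commit to a maximizer of $a^\top\hat Ma$ on the ball. Exploration costs $\tilde O(\lambda_1kd^2/\tau^2)=\tilde O(\tau T)$, and each later round costs at most $8\tau$. ∎

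This implies both bounds of [H+21, Theorem 3.7].

**Remark 3.6 (Gap-free $\sqrt T$ regret for $\mathcal F_{\rm EV}$).** One outside result gives more than Table 1 requires. Take $\tau=\varepsilon\lambda_1/16$. Then $\|(I-\hat P)v_1\|\le4\tau/\lambda_1=\varepsilon/4$, so the range of $\hat P$ contains an $\varepsilon$-good action. On that range, $f$ is linear in $m\le k^2$ features.

For features of norm at most 1, a parameter of norm at most $\sqrt m$, and mean rewards in $[-1,1]$, the OFUL algorithm has regret $\tilde O(m\sqrt T)$ with high probability [APS11, Theorem 3]. Running it on this range, with $\varepsilon^4=\min\{1,kd^2/(\lambda_1^2T)\}$, gives total regret $\tilde O((d\sqrt k+k^2)\sqrt T)$. We make no running-time claim for this variant.

### 3.3 Stochastic High-order Homogeneous Polynomial Reward

#### 3.3.1 The symmetric setting

For a unit vector $u$, consider the matrix
$$M_u=\frac{\nabla^2f(u)}{p(p-1)}=\sum_j\lambda_j\langle v_j,u\rangle^{p-2}v_jv_j^\top .$$
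The vectors $v_j$ are exact eigenvectors of $M_u$ for every $u$. It therefore suffices to probe $M_u$ at a point where $v_1$ comes first. The next two lemmas, proved in Appendix C, make this possible.

**Lemma 3.7 (Hessian probe).** For every unit vector $u$, there is a $288p^6$-probe for $M_u$.

**Lemma 3.8 (Random direction).** Let $\kappa_0=1+2\log(50k)$, and let $u$ be uniform on the unit sphere. With probability at least $c/k$,
$$\langle v_1,u\rangle\ge d^{-1/2}\quad\text{and}\quad|\langle v_j,u\rangle|\le(1-1/\kappa_0)\langle v_1,u\rangle\ \text{ for all }j\ge2.\tag{1}$$

> **Algorithm 3: Power method on a fixed Hessian.**
>
> **Initialization:** let $L$ be the least even integer with $L\ge2\kappa_0\log(10^6d/\varepsilon^2)$. Set $\nu=288p^6$ and $n=\lceil10^6\nu d^pL/(\lambda_1\varepsilon)^2\rceil$.
>
> Repeat $\lceil Ck\log(1/\delta)\rceil$ times: draw $u$ uniformly from the sphere, run Algorithm 1 on $M_u$, and add $\pm x_L$ to the output list.

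**Theorem 3.9 (Symmetric tensors).** Algorithm 3 uses $\tilde O(kd^p/(\lambda_1\varepsilon)^2)$ rounds. With probability $1-\delta$, its list contains an action $a$ with $\langle a,v_1\rangle>0$ and $\tan\theta(a,v_1)\le\varepsilon$. Regret $\tilde O(\sqrt{kd^pT})$ is achievable with probability $1-2\delta$.

*Proof.* Under (1), and since $p\ge3$, the matrix $M_u$ has top singular vector $v_1$ and satisfies
$$\sigma_1\ge\lambda_1d^{-(p-2)/2},\qquad\sigma_2\le(1-1/\kappa_0)\sigma_1.\tag{2}$$
By Lemma 3.1(ii), each trial succeeds with conditional probability at least $0.9c/k$. Thus some trial succeeds with probability $1-\delta$. For the regret, use accuracy $\varepsilon/\sqrt p$ and apply Claims 2.2 and 2.3 with $D=kd^p/\lambda_1^2$ and $K=\tilde O(k)$. ∎

Taking $\varepsilon=2^{-s}$ gives the stage-$s$ guarantee of [H+21, Theorem 3.14] at the same cost. The regret bound is their Corollary 3.16.

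**Remark 3.10 (Burn-in).** First run Algorithm 3 with accuracy $1/(2\sqrt p)$. If $u$ is the successful candidate, then $M_u$ has $\sigma_1\ge\lambda_1/2$ and $\sigma_2\le\sigma_1/2$. Now run Algorithm 1 on $M_u$ for every listed $u$, repeating $O(\log(1/\delta))$ times and keeping both signs. This reaches accuracy $\varepsilon$ in $\tilde O(kd^2/(\lambda_1\varepsilon)^2)$ further rounds. Claims 2.2 and 2.3 give regret $\tilde O(kd^p/\lambda_1+\sqrt{kd^2T})$, which is their Corollary 3.17.

#### 3.3.2 The asymmetric setting

**Theorem 3.11 (Asymmetric tensors).** In $\tilde O((Ck)^pd^p/(\lambda_1\varepsilon)^2)$ rounds, one can list $\tilde O((Ck)^p)$ actions that include an $\varepsilon$-good action with probability $1-\delta$. Regret $\tilde O(\sqrt{(Ck)^pd^pT})$ is achievable with probability $1-2\delta$.

*Proof.* In each trial, draw $u(1),\dots,u(p)$ independently from the sphere. For each slot $q$, choose another slot $q'$. Play $x$ in slot $q$, $z$ in slot $q'$, and $u(i)$ in every other slot $i$. The reward is a 2-probe for
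$$B^{(q)}=\sum_j\lambda_j\Big(\prod_{i\ne q,q'}\langle v_j(i),u(i)\rangle\Big)v_j(q')v_j(q)^\top .$$
Run Algorithm 1 on $B^{(q)}$, using the $L,n$ of Algorithm 3 at accuracy $\varepsilon/\sqrt p$. Let $a(q)$ be its last iterate times a uniform sign, and list the action $a$.

With probability at least $(c/k)^p$, every $u(i)$ satisfies (1) for its own orthonormal family. Each $B^{(q)}$ then satisfies (2) and has top right singular vector $v_1(q)$. By Lemma 3.1(ii) and Claim 2.2, a trial gives an $\varepsilon$-good action with conditional probability at least $(0.45c/k)^p$. Repeat $\lceil(Ck)^p\log(1/\delta)\rceil$ times and apply Claim 2.3. ∎

This recovers [H+21, Theorem 3.22]. Their sample bound has the factor $(2k\log(p/\delta))^p$, which dominates $(Ck)^p$ up to a universal constant.

## 4 Conclusion

The upper bounds in Table 1 of [H+21] follow from one martingale, one use of Pythagoras' theorem, and one random contraction. The same argument removes the spectral dependence for low-rank linear rewards. For eigenvector rewards of bounded rank, it gives gap-free regret $\tilde O(d\sqrt T)$. We do not know whether that rate holds uniformly in the rank.

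## Appendix A. Additional Preliminaries

*Proof of Claim 2.2.* The first summand of $f(a)$ is at least $\lambda_1(1+\varepsilon^2/p)^{-p/2}\ge\lambda_1(1-\varepsilon^2/2)$. By Cauchy–Schwarz, the other summands have total absolute value at most
$$\lambda_1\sum_{j\ge2}|\langle v_j(1),a(1)\rangle\langle v_j(2),a(2)\rangle|\le\lambda_1\varepsilon^2/p\le\lambda_1\varepsilon^2/2.\qquad∎$$

*Proof of Claim 2.3.* If $T\le D$, any policy has regret at most $2r^*\sqrt{DT}$. Otherwise, take $\varepsilon^4=D/T$. Exploration costs $\tilde O(r^*D/\varepsilon^2)$, and playing the best listed action afterwards costs at most $r^*\varepsilon^2T$. Both terms are $\tilde O(r^*\sqrt{DT})$.

If $K>1$, use UCB [ACF02]: play each listed action once, then always maximize the empirical mean plus $h(N)=\sqrt{2\log(2KT/\delta)/N}$, where $N$ counts that action's plays. By a union bound, with probability $1-\delta$ every empirical mean is within $h(N)$ of its true value. Each chosen action is then within $2h(N)$ of the best listed one. Summing over plays adds $\tilde O(\sqrt{KT})$. ∎

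## Appendix B. Omitted Proofs for Quadratic Reward

### B.1 Proof of Lemma 3.1

Put $\beta=\nu d^2/(n\sigma_1^2)$, so that $\beta L\le10^{-6}\varepsilon^2$. Let $g_l=(y_l-B_lx_l)/\sigma_1$. Since $\mathbb Ez_iz_i^\top=I/d$, the vectors $d\rho_iz_i-B_lx_l$ are martingale differences with conditional covariance at most $\nu dI$. Hence, given the history before step $l$,
$$\mathbb E\,g_l=0,\qquad\mathbb E\,g_lg_l^\top\preceq(\beta/d)I.\tag{3}$$

**Removing the normalization.** Define $w_{l+1}=\|w_l\|y_l/\sigma_1$. Then $w_l=\|w_l\|x_l$, and
$$w_{l+1}=\sigma_1^{-1}B_lw_l+\|w_l\|g_l.\tag{4}$$
By (3), $\mathbb E\|w_{l+1}\|^2\le(1+\beta)\mathbb E\|w_l\|^2$. Thus $\mathbb E\|w_l\|^2\le2d$ for $l\le L$.

**The leading coordinate.** Let $u_l=v$ for even $l$ and $u_l=Bv/\sigma_1$ for odd $l$. The map $B_l/\sigma_1$ sends $u_l$ to $u_{l+1}$. It sends $u_l^\perp$ into $u_{l+1}^\perp$ with norm $\sigma_2/\sigma_1$. Therefore $c_l=\langle u_l,w_l\rangle$ satisfies
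$$c_{l+1}=c_l+\|w_l\|\langle u_{l+1},g_l\rangle .$$
This is a martingale started at a standard Gaussian. Its increments have second moment at most $2d\cdot\beta/d=2\beta$. Consequently $\mathbb Ec_l^2\le2$, and
$$\Pr\big(|c_L|\le\tfrac1{50}\big)\le\Pr\big(|c_0|\le\tfrac1{25}\big)+50^2\,\mathbb E(c_L-c_0)^2\le0.032+5000\beta L<0.04.\tag{5}$$

**Part (i).** Markov's inequality gives
$$\Pr(\|w_0\|>5\sqrt d)\le0.04,\qquad \Pr\big(\max_{l<L}\|g_l\|>\tfrac14\big)\le16\beta L<0.01.$$
Outside these two events and the event in (5),
$$\prod_{l<L}\frac{\|y_l\|}{\sigma_1}=\frac{\|w_L\|}{\|w_0\|}\ge\frac1{250\sqrt d}\ge2^{-L}.$$
So some $l$ has $\|y_l\|\ge\sigma_1/2$. For this $l$,
$$x_{l+1}^\top B_lx_l=\|y_l\|-\sigma_1\langle x_{l+1},g_l\rangle\ge\sigma_1/4 .$$

**Part (ii).** Let $b_l=\mathbb E\|w_l-c_lu_l\|^2$, so that $\mathbb E\|w_l\|^2\le b_l+2$. Since $L\ge4\kappa$, we have $4\kappa\beta\le10^{-6}\varepsilon^2$. Projecting (4) onto $u_{l+1}^\perp$ and using (3) gives
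$$b_{l+1}\le\Big(1-\frac1\kappa\Big)b_l+\beta(b_l+2)\le\Big(1-\frac1{2\kappa}\Big)b_l+2\beta .$$
Hence $b_L\le de^{-L/(2\kappa)}+4\kappa\beta\le2\cdot10^{-6}\varepsilon^2$. As $u_L=v$, Markov's inequality gives $\|w_L-c_Lv\|\le\varepsilon/50$ except with probability $0.005$. Together with (5), this yields
$$\tan\theta(x_L,v)=\|w_L-c_Lv\|/|c_L|\le\varepsilon$$
with probability at least $0.9$. ∎

### B.2 Proof of Theorem 3.3

**The residual becomes small.** Let $R_j=M(I-P_j)$, which has rank at most $k$. Since $R_{j+1}=R_j(I-P_{j+1})$, the norms $\|R_j\|$ are nonincreasing, and
$$\|R_{j+1}\|_F^2=\|R_j\|_F^2-\|R_jP_{j+1}\|_F^2 .$$
Condition on the history before run $j$, and suppose $\|R_j\|>\tau$. Apply Lemma 3.1(i) with $\varepsilon=1$. With probability at least $0.9$, the space $S_{j+1}$ contains unit vectors $x,x'$ with $x'^\top R_jx\ge\|R_j\|/4$. In that case,
$$\|R_jP_{j+1}\|_F^2\ge\frac{\|R_j\|^2}{16}\ge\frac{\|R_j\|_F^2}{16k}.$$
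Thus $\Phi_j=\|R_j\|_F^2\,\mathbf 1\{\|R_j\|>\tau\}$ satisfies $\mathbb E\Phi_{j+1}\le(1-\frac1{20k})\mathbb E\Phi_j$. Since $\Phi_0\le k$,
$$\Pr(\|R_J\|>\tau)\le ke^{-J/(20k)}/\tau^2\le\delta/2 .$$

**The rest is measured directly.** Condition on $Q$, and let $G=Y-MQ$. Each probe of Section 2.2 is a term bounded by 2 plus the reward noise times a factor of size at most 2. Its error is therefore conditionally sub-Gaussian with variance proxy 8. For fixed unit vectors $a,b$, it follows that $a^\top Gb$ has variance proxy $8/N$.

The two unit spheres have $1/4$-nets of at most $9^d$ points each, and $\|G\|\le2\max a^\top Gb$ over these nets [Ver18, §§4.2, 4.4]. A union bound gives
$$\Pr(\|G\|>\tau)\le81^de^{-N\tau^2/64}\le\delta/2 .$$

With probability $1-\delta$, we therefore have $\|YQ^\top-M\|\le\|G\|+\|R_J\|\le2\tau$. The truncated SVD $\hat M$ is at least as close to $YQ^\top$ as $M$ is, so $\|\hat M-M\|\le4\tau$. Finally, $\dim S_J\le J(L+1)$, so the number of rounds is at most $JLn+J(L+1)dN=\tilde O(kd^2/\tau^2)$. ∎

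## Appendix C. Technical Details for Tensor Reward

*Proof of Lemma 3.7.* For $a$ in the unit ball, the action $a_\phi=(1-\frac1p)u+\frac{\sin\phi}p\,a$ is feasible. The function $\psi(\phi)=f(a_\phi)$ is a trigonometric polynomial of degree at most $p$. By the chain rule and homogeneity,
$$\psi''(0)=\gamma\,a^\top M_ua,\qquad\gamma=(1-1/p)^{p-1}\ge1/e .$$
Let $\phi$ be uniform on $[0,2\pi]$. Differentiating the Fourier expansion of $\psi$ gives $\psi''(0)=-2\sum_{j=1}^pj^2\,\mathbb E[\psi(\phi)\cos j\phi]$. Hence
$$a^\top M_ua=\mathbb E[H(\phi)f(a_\phi)],\qquad H(\phi)=-\frac2\gamma\sum_{j=1}^pj^2\cos j\phi,\qquad|H|\le6p^3 .$$
Given $z,x$, draw a uniform sign $s$ and take $a=(x+sz)/2$. Play $a_\phi$ and multiply the reward by $2sH(\phi)$. The result has mean $z^\top M_ux$ and second moment at most $4\cdot36p^6\cdot2=288p^6$. ∎

*Proof of Lemma 3.8.* Write $u=\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,I_d)$, and let $\xi_j=\langle v_j,\xi\rangle$. Choose $h$ so that $\Pr(|\xi_1|>h)=1/(25k)$. Then $2\le h\le\sqrt{2\log(50k)}$. By a union bound and Markov's inequality, with probability at least $1-\frac1{25}-\frac14$,
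$$|\xi_j|\le h\ \text{ for }2\le j\le k,\qquad\|\xi\|^2-\xi_1^2\le4(d-1).$$
Independently, $\xi_1\ge h+1/h$ with probability $\Omega(1/k)$. Indeed, $\Pr(\xi_1>t)$ is within constant factors of $e^{-t^2/2}/t$ for $t\ge2$, so moving from $h$ to $h+1/h$ loses only a constant factor.

When both events occur, $\xi_1^2\ge4$ gives $\|\xi\|^2\le d\xi_1^2$. Moreover, for $j\ge2$,
$$\frac{|\xi_j|}{\xi_1}\le1-\frac1{1+h^2}\le1-\frac1{\kappa_0}.$$
These are the two inequalities in (1). ∎
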